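# A Trimming Lemma for 2-Dimensional Packing, and an Approximation Scheme with Polynomial Exponent for Bounded Profit/Area Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 2-dimensional geometric knapsack in a square bin, with or without 90° rotations, when all profit/area ratios lie in $[1,r]$. Bansal, Caprara, Jansen, Prädel and Sviridenko gave an approximation scheme for this problem. Its running time is a polynomial whose degree is at least doubly exponential in $1/\varepsilon$ and grows with $r$. We give a deterministic scheme with running time $f(\varepsilon,r)\,n^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$, where $n$ is the input length. Under the Exponential Time Hypothesis, the exponent must be $\Omega(1/\varepsilon)$ already for $r=1$. The main tool is a lemma on difference constraints: after deleting vertices of small weight, the constraints between a few terminals can be certified with few input numbers.

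## 1 Introduction

Bansal, Caprara, Jansen, Prädel and Sviridenko [4] proved that 2-Dim Geometric Knapsack has a polynomial-time approximation scheme (PTAS) when the profit/area ratios lie in a bounded range. This includes the problem of covering as much of the bin as possible. Their scheme reduces to items that are large in both dimensions, and then tries every subset that might fit. The threshold for "large" is taken from a sequence of length $\Omega(1/\varepsilon)$ in which each term is below the square of the previous one [4, Lemma 4]. The exponent of the running time is therefore at least doubly exponential in $1/\varepsilon$.

The enumeration is hard to avoid because the bin cannot be enlarged. A large item may be wedged in both directions, and then neither of its sides can be rounded up. We show that an exponent polynomial in $1/\varepsilon$ is nevertheless enough.

**Basic notions:** An instance $I$ is a set of rectangles, called items. Item $i$ has rational width $w_i\in(0,1]$, height $h_i\in(0,1]$ and profit $p_i\ge0$, and area $a_i=w_ih_i$. We write $p(S)$ and $a(S)$ for sums over a set $S$. A set *fits* if it has an axis-parallel placement with disjoint interiors in the bin $[0,1]^2$. In the version with rotations, items may be turned by 90°. The largest profit of a set that fits is $\mathrm{opt}(I)$. Throughout, $n$ is the binary input length, $0<\varepsilon\le1/2$, and $f$ denotes a function of the displayed arguments only, not always the same one.

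**State-of-the-art:** For general profits, Kar, Khan and Wiese [14], improving on Gálvez et al. [9], obtained ratios $13/7+\varepsilon$ without rotations and $190/127+\varepsilon$ with rotations. They also gave a PTAS for unit profits with rotations. A quasi-polynomial scheme is known for quasi-polynomially bounded integer data [1].

Small exponents are known in other settings. For squares, the exponent can be made independent of $\varepsilon$ [11]. For unit profits with rotations, Grandoni, Kratsch and Wiese [10] gave a scheme with running time $k^{O(k/\varepsilon)}n^{O(1/\varepsilon^3)}$, where $k$ is the size of the solution. Mari, Picavet and Pilipczuk [15] gave a parameterized scheme for wide items. On the negative side, time $n^{\Omega(1/\varepsilon)}$ is necessary for unit profits under the $k$-SUM conjecture [14]. For arbitrary rectangles with bounded profit/area ratios, we know of no earlier improvement on the exponent of [4].

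**Our results:** A packing gives a system of difference constraints on the coordinates of its items. A coordinate may be a sum of very many item sizes, and so may have too many possible values for dynamic programming. The following lemma replaces these sums by short ones.

**Lemma 1 (Trimming lemma).** *Let $\Gamma$ be a digraph with vertex set $U$, vertex weights $p\ge0$, integer arc lengths $\ell$, and a set $B\subseteq U$ of at most $b$ terminals, $b\ge2$. Let $x\in\mathbb Z^U$ be such that every arc $uv$ has slack $x_v-x_u-\ell(uv)\ge0$. For every integer $T\ge1$ there are*

- *a set $D\subseteq U\setminus B$ with $p(D)\le\frac{\log_2b}{T}\,p(U\setminus B)$, and*
- *a list of at most $b(2T+1)$ integers, each an arc length or a power of two not exceeding the largest slack,*

*with the following property. If $u\neq v$ are terminals and $\Gamma-D$ has a directed $u$–$v$ path, then some integer combination $z(u,v)$ of the list, with coefficients of absolute value at most $4bT$, satisfies*
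$$\ell(P)\le z(u,v)\le x_v-x_u\qquad\text{for all directed $u$–$v$ paths $P$ in }\Gamma-D.$$

Together with the near-planarity of contacts between rectangles, this gives our main result.

**Theorem 1.** *For 2-Dim Geometric Knapsack, with or without rotations, restricted to instances with $p_i/a_i\in[1,r]$ for all $i$, a packing of profit at least $(1-\varepsilon)\mathrm{opt}(I)$ can be computed deterministically in time $f(\varepsilon,r)\,n^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$. The constant in the exponent is absolute.*

The core is the case of large items, where no assumption on profits is needed. Plain enumeration has exponent $\Theta(1/\lambda^2)$ in the following setting.

**Theorem 2.** *For instances with $w_i,h_i\ge\lambda$ for all $i$ and arbitrary profits, with or without rotations, a packing of profit at least $(1-\varepsilon)\mathrm{opt}(I)$ can be computed deterministically in time $f(\varepsilon,\lambda)\,n^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$.*

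In [4, Sect. 2], the configuration LP of 2-Dim Bin Packing is solved approximately by a polynomial-time reduction to knapsack instances with accuracy $\Theta(\varepsilon)$ and $r=O(1/\varepsilon)$. Using Theorem 1 for these instances gives:

**Corollary 1.** *For 2-Dim Fractional Bin Packing in square bins, with or without rotations, a solution of value at most $(1+\varepsilon)\mathrm{opt}+2$ can be computed in time $f(\varepsilon)\,n^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$.*

A polynomial exponent is necessary, assuming the Exponential Time Hypothesis (ETH). The next statement is a variant of the lower bounds of [10,14] and uses their idea of perturbing widths and heights in opposite directions. We prove it because we need it for profit equal to area.

**Proposition 1.** *Under ETH there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, the case $p_i=a_i$ has no $(1-\varepsilon)$-approximation in time $O(n^{c/\varepsilon})$, with or without rotations.*

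Thus, under ETH, the best exponent in Theorem 1 is $(1/\varepsilon)^{\Theta(1)}$. We do not close the gap between the powers 1 and 3, and our factor $f$ is very large. The sections below go from the easiest argument to the core, and Lemma 1 is proved last.

**Tools from the literature:** We use the next-fit decreasing height procedure (NFDH) and the structural lemma of [4].

**Observation 1 ([6]).** *NFDH packs any set of items with sides at most $\mu\le\tau$ and total area at most $(\tau-\mu)^2$ into a square of side $\tau$.*

**Lemma 2 ([4, Lemma 1]).** *For every $\gamma>0$ and integer $d$ there is a positive integer $F=F(d,\gamma)$ with the following property. Suppose that $L\cup O\cup V$ fits without rotations, widths in $L\cup O$ and heights in $L\cup V$ are at least $\gamma$, and the widths in $O$ and heights in $V$ take at most $d$ distinct values. Then, for every $\delta>0$, the set $L$ fits together with:*

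- *for each width $w$ in $O$, rectangles $w\times\delta$ whose total height is at least that of the items of width $w$ in $O$, minus $\delta F$;*
- *for each height $h$ in $V$, rectangles $\delta\times h$ whose total width is at least that of the items of height $h$ in $V$, minus $\delta F$.*

## 2 A Lower Bound for Area Maximization

In this section we prove Proposition 1. By sparsification [13] and the textbook reduction from 3-SAT, ETH implies that Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $O(2^{c'm})$, for some $c'>0$.

**The construction:** Let $k\ge3$ be the largest odd integer with $\varepsilon\le1/(4k)$. Split the numbers evenly into $k$ groups. Let $A_j$ be the list of subset sums of group $j$, with the target subtracted in $A_k$. We must decide whether one can choose an element of each list so that the sum is zero.

Put $c_j=(k+1)^j$ for $j<k$ and $c_k=-\sum_{j<k}c_j$. Let $M$ exceed $k$ times the largest absolute value in the lists. For $a\in A_j$ let $\varphi(a)$ be $a+Mc_j$, scaled by a common factor so that always $|\varphi(a)|\le\xi:=1/(1000k^2)$. For each $a$ and each of $t=\pm\varphi(a)$, create an item of width $1/k+t$ and height $1/2-t$. Its area is within $\xi$ of $1/(2k)$.

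We show that $2k$ items fit exactly when the answer is yes. Any $2k$ items have area at least $1-1/(500k)$, and fewer items have area at most $1-1/(2k)+1/(500k)$. So a $(1-\varepsilon)$-approximation decides the instance. Since $n=2^{m/k}\mathrm{poly}(m)$ for fixed $k$, the proposition follows.

**From a solution to a packing:** Let $t_1\ge\dots\ge t_k$ be the values $\varphi(a)$ of a solution. Their prefix sums lie in $[0,k\xi]$. From left to right, place the items of $t_1,\dots,t_k$ along the bottom and those of $-t_1,\dots,-t_k$ along the top. Bottom item $i$ lies only below top items $j\in\{i,i+1\}$, and the two heights add up to $1-t_i+t_j\le1$.

**From a packing to a solution:** Suppose that $2k$ items fit. The uncovered area is $u\le1/(500k)$. Call an axis-parallel line *mixed* if it crosses both a rotated and an unrotated item. Such a line meets exactly one item along its long dimension. As $k$ is odd, its covered length is within $2k\xi$ of an odd multiple of $1/(2k)$, so it is at most $1-1/(4k)$. Hence the mixed lines sweep an area of at most $8ku$.

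If both orientations occur, consider the product of the $x$-range of a rotated item and the $y$-range of an unrotated one. Its area exceeds $1/9$, and almost every point in it is uncovered or on a mixed line. This contradicts $(8k+1)u<1/9$. So we may assume that no item is rotated.

Each item contains in its interior one of the $2k$ points $(i/(k+1),j/3)$, where $1\le i\le k$ and $j\in\{1,2\}$. It therefore contains exactly one. The values $t$ have nonnegative sum in each column of points and nonpositive sum in each row. So each row sums to zero.

Let $m_j$ be the signed number of items from list $j$ in the first row. By the choice of $M$, both $\sum_jm_jc_j$ and the signed sum of the list elements vanish. Since $|m_j-m_k|\le k$, all $m_j$ are equal. Their sum is odd and $\sum_j|m_j|\le k$, so their common value is $\pm1$. The row thus consists of one element of each list, all with the same sign, and these elements sum to zero. ∎

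## 3 A Faster PTAS for 2-Dim Geometric Knapsack

In this section we derive Theorem 1 from Theorem 2. The size classification and the linear grouping [8] follow [4, Sect. 3]. We arrange them so that the outcome is an ordinary knapsack instance.

**Lemma 3.** *Let $1/\theta\ge2$ be an integer and suppose that $p_i\le a_i$ for all $i\in I$. In time $f(\theta)n^{O(1)}$ one can construct $2/\theta$ instances whose sides are all at least some $\lambda(\theta)>0$. A packing for any of them yields a packing for $I$ of the same profit, and one of them has optimum at least $\mathrm{opt}(I)-8\theta$.*

*Proof.* For $\gamma$ with $1/\gamma$ an integer, define
$$C=2+\frac{2}{\theta\gamma},\quad \beta=\frac\theta C,\quad F=F\Big(\frac2{\gamma\beta},\gamma\Big),\quad M=\frac{2F}\theta,\quad\delta=\frac\beta M,\quad\tau=\frac{\theta\gamma\delta}4,\quad\mu=\frac{\theta\tau}2 .$$
Start with $\gamma=1/2$ and repeatedly take $\mu$ as the next $\gamma$, obtaining $2/\theta$ disjoint intervals $(\mu,\gamma]$. We build one instance for each interval.

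Items with a side in $(\mu,\gamma]$ are dropped. An item is *large* if both sides exceed $\gamma$, and *small* if both are at most $\mu$. The others are *thin*: they have a *length* above $\gamma$ and a *thickness* $t_i\le\mu$. The new instance consists of the large items and the following *bundles*, each carrying the profit of its contents.

- Classify the thin items by the value $q\le1$ of $p_i/t_i$ rounded down to a multiple of $\theta\gamma$, and also by direction if rotations are forbidden. There are at most $C$ classes. Sort each class by nondecreasing length and cut it greedily into runs of total thickness at most $\delta$. A run is stacked into a bundle of thickness $\delta$, as long as its longest item. Every run but the last has thickness above $\delta-\mu\ge(1-\theta)\delta$.
- Sort the small items by nonincreasing $p_i/a_i$ and cut them greedily into runs of area at most $(\tau-\mu)^2$. By Observation 1, each run fits in a square bundle of side $\tau$. Every run but the last has area above $(\tau-\mu)^2-\mu^2=(1-\theta)\tau^2$.

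All sides are at least $\tau$, so it remains to bound the optimum. Fix an optimal packing of $I$. For one of the intervals, its dropped items have area, and hence profit, at most $\theta$. Consider this interval.

The packed thin items have total thickness at most $1/\gamma$, so valuing each at $qt_i$ loses at most $\theta$. In each class, sort them by nondecreasing length and divide them into groups $1,2,\dots$ of thickness exactly $\beta$, slicing lengthwise where necessary. Discard the remainder. Shorten all pieces of group $g$ to the least length $\ell_g$ in that group. There are at most $1/(\gamma\beta)$ groups in all. By Lemma 2, the packed large items fit together with $M-2F=(1-\theta)M$ slots of length $\ell_g$ and thickness $\delta$ for each group. Without rotations, the slots have the direction of their class.

If group $g\ge2$ exists, the input items of its class with length at most $\ell_g$ have total thickness above $(g-1)\beta$. Hence the first $(g-1)M$ bundles of the class have length at most $\ell_g$, and none of them is the last. Fill the slots of group $g$ with bundles numbered between $(g-2)M+1$ and $(g-1)M$. This earns at least $(1-\theta)^2q\beta$. The factor $(1-\theta)^2$ costs at most $2\theta$ overall, as $\mathrm{opt}(I)\le1$. The first groups and the remainders cost at most $2\beta C=2\theta$.

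Let $A$ be the area of the small items in the optimal packing. So far we have placed at most $1/(\gamma\delta)$ rectangles, of total area at most $1-A$. In a grid of side $\tau$, their boundaries cross cells of total area at most $4\tau/(\gamma\delta)=\theta$. So the empty cells have area at least $A-\theta$. Fill them with the first square bundles. This packs either all small items or a prefix of area at least $A-2\theta$. By the sorting and $p_i\le a_i$, we lose at most $2\theta$. The total loss is at most $8\theta$. ∎

Call an item *wide* if $w_i>1/2$, *tall* if it is not wide and $h_i>1/2$, and *ordinary* otherwise.

**The case $a(I)\ge1/32$:** Scale the profits so that $p_i/a_i\in[1/r,1]$. One of the three kinds has area at least $1/96$. It contains a single item of area at least $1/96$ or a subset of area in $[1/96,1/48]$. Such a subset fits, by stacking or by Observation 1. Hence $\mathrm{opt}(I)\ge1/(96r)$. Apply Lemma 3 with $1/\theta=\lceil1536r/\varepsilon\rceil$, so that $8\theta\le\frac\varepsilon2\mathrm{opt}(I)$. Then apply Theorem 2 with accuracy $\varepsilon/2$ to each instance. The value $r$ affects only $\theta$ and $\lambda$, and so does not enter the exponent.

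**The case $a(I)<1/32$:** Let $\Theta<1/16$ be the sum of the heights of the wide items and the widths of the tall items. The ordinary items all fit in $[1/16,15/16]^2$ by Observation 1. If $\Theta=0$ we are done. With rotations, all other items can be stacked at the bottom. Otherwise we rescale the wide and tall items to reach the previous case.

Any packing of wide and tall items can be *pushed* to the boundary, as in [9]. The wide items have disjoint $y$-ranges. A wide item whose bottom is below $1/2$ has no tall item beneath it, and any other wide item has no tall item above it. So we can stack the former at the bottom and the latter at the top by vertical moves. Then we move the tall items horizontally in the same way. Now every wide item lies within $\Theta$ of the bottom or top, and every tall item within $\Theta$ of the left or right side. In particular, there is room for all ordinary items.

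In a pushed packing, an item whose long side is below $1-2\Theta$ can be slid and lengthened to span $[\Theta,1-\Theta]$. So raising all long sides to at least $1-2\Theta$ does not change which sets fit. After this change, all coordinates in a pushed packing lie in $[0,2\Theta]\cup[1-2\Theta,1]$.

Let $\kappa=1/(16\Theta)$. Form $I^*$ from the lengthened wide and tall items by changing each short side $t$ to $\kappa t$ and each long side $1-g$ to $1-\kappa g$, keeping the profits. Consider the increasing map given by $s\mapsto\kappa s$ and $1-s\mapsto1-\kappa s$ for $s\in[0,2\Theta]$. Applied to both coordinates, it turns pushed packings into pushed packings of $I^*$, and its inverse does the converse. So it suffices to approximate $I^*$.

We have $a(I^*)\ge\frac78\cdot\frac1{16}>\frac1{32}$. Each original area has been multiplied by a factor in $[7\kappa/8,2\kappa]$. The previous case therefore applies with $3r$ in place of $r$, and Theorem 1 follows. ∎

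## 4 A Faster PTAS for Large Items

In this section we prove Theorem 2. We assume that $1/\varepsilon$ is an integer and obtain ratio $1-6\varepsilon$, which suffices. Put
$$N=\lceil1/\lambda^2\rceil+4,\qquad\eta=\lambda/(2N),\qquad\rho=\eta/(4N).$$
Round the profits down to multiples of $\varepsilon\max_ip_i/N$. This loses at most $\varepsilon\,\mathrm{opt}(I)$ and leaves at most $N/\varepsilon+1$ values. Fix an optimal packing for the rounded profits. Let $V$ be its set of rectangles, in their packed orientations, with lower left corners $(x_v,y_v)$. Add four *walls* of profit zero, namely the unit squares that share a side with the bin. There are at most $N$ rectangles in total.

**The contact graph:** On each axis, divide the sorted side coordinates into maximal runs in which consecutive values differ by less than $\eta$. Move each coordinate to the minimum of its run. A run spans less than $\lambda$, so the resulting *snapped* rectangles have positive area. Their interiors are still disjoint. Two rectangles, not both walls, are *adjacent* if their closed snapped copies intersect. If they are not adjacent, the originals are separated by a gap of at least $\eta$ on one axis.

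Choose a common point for each adjacent pair. Let $\Pi$ be the bipartite graph joining each chosen point to the at most four snapped rectangles that contain it. Drawing segments from the centre of each rectangle to its points shows that $\Pi$ is planar.

By the sequence-pair representation [16], there are strict partial orders $\prec_x,\prec_y$ on $V$ such that any two rectangles are comparable in exactly one of them, $u\prec_xv$ implies $x_u+w_u\le x_v$, and $u\prec_yv$ implies $y_u+h_u\le y_v$. Add the left and right walls as least and greatest elements of $\prec_x$. Add the bottom and top walls to $\prec_y$ in the same way.

The *contact graph* $G$ has an *$x$-arc* $uv$ for each adjacent pair with $u\prec_xv$, and a *$y$-arc* $uv$ for each adjacent pair with $u\prec_yv$. An *$x$-crossing* is a directed path of $x$-arcs from the left wall to the right wall, and *$y$-crossings* are analogous. Components, neighbours and tree decompositions refer to the underlying undirected graph.

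**Lists and assignments:** Suppose that the input items are coloured so that those in $V$ have distinct colours. The *list* of $v\in V$ consists of the input items, in any allowed orientation, with the same colour, profit, $\lceil w/\rho\rceil$ and $\lceil h/\rho\rceil$ as $v$.

An *assignment* gives each $v\in V$ a member of its list or leaves $v$ empty. Walls are always assigned to themselves. The colours ensure that no item is used twice. A path is *present* if none of its vertices is empty. The length of an $x$-arc is the width assigned to its tail, and that of a $y$-arc is the height assigned to its tail. An assignment is *feasible* if every present crossing has length at most 2. The first wall contributes 1 to this length.

**Lemma 4.** *The items of a feasible assignment can be packed in the bin so that, with the walls in place, the coordinate difference along every present arc is at least its length.*

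*Proof.* Give the left wall the start value $-1$, and each nonempty $u\in V$ the start value $x_u-N\rho$. For nonempty $v\in V$, let $x'_v$ be the maximum of start value plus length over all present directed $x$-paths ending in $v$, including the trivial one. All arcs into $V$ are then satisfied.

A directed $x$-path from $u$ to $v$ has length at most $x_v-x_u+N\rho$. Hence $|x'_v-x_v|\le N\rho$. Moreover, start value plus length is at most 1 for every present path into the right wall. This follows from the same bound if the path starts in $V$, and from feasibility otherwise. So the arcs into the right wall are satisfied too.

Define $y'$ similarly. Adjacent rectangles are separated by their arcs. Every side has moved by at most $(N+1)\rho<\eta/2$, so nonadjacent rectangles stay separated. In particular, every item is on the inner side of every wall. ∎

**Reducing the number of choices:** If an item has room in one direction, one may round that side and take the item that is smallest in the other. This idea, and the use of separators to create room, appear in [10,15]. Here we apply it to all but a number of vertices that does not depend on $\lambda$.

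**Lemma 5.** *There are $k=O(1/\varepsilon)$ and $K=(1/\varepsilon)^{O(1/\varepsilon)}$, a set $D\subseteq V$ with $p(D)\le4\varepsilon p(V)$, and a set $H$ of at most $K$ vertices of $G-D$, including the walls, such that:*

(i) *$G-D$ has a tree decomposition with bags of size at most $k$;*

(ii) *no vertex outside $H$ lies on both an $x$-crossing and a $y$-crossing of $G-D$.*

*Proof.* We first use Baker's layering [3]. Remove the walls from $\Pi$ and run breadth-first search from a rectangle in each component. Rectangles occupy the even layers. Some even residue modulo $2/\varepsilon$ gives a set $D_1$ of rectangles with $p(D_1)\le\varepsilon p(V)$. Any $t$ consecutive breadth-first layers of a planar graph induce a graph of treewidth $O(t)$ [3,5]. So deleting $D_1$ leaves treewidth $O(1/\varepsilon)$. In every bag, replace each point by its remaining rectangles and add the walls. This gives a tree decomposition of $G_1=G-D_1$ with bags of size at most $k=O(1/\varepsilon)$.

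Rank $V\setminus D_1$ by nonincreasing profit. Put $K_0=0$ and $K_{j+1}=K_j+k(K_j+4)/\varepsilon$. For some $j<1/\varepsilon$, the vertices with ranks in $(K_j,K_{j+1}]$ have total profit at most $\varepsilon p(V)$. Let $H$ consist of the walls and the vertices of rank at most $K_j$. Then $|H|\le K:=4(1+k/\varepsilon)^{1/\varepsilon}$. Put $q=(K_j+4)/\varepsilon$.

Root the tree decomposition. Repeatedly take a deepest node whose subtree contains remaining profit above $p(V)/q$, add its bag to a set $S$, and remove all vertices of that subtree. This happens fewer than $q$ times. So $|S|\le kq=K_{j+1}-K_j$, and every component of $G_1-S$ has profit at most $p(V)/q$. By the ranking, $p(S\setminus H)\le\varepsilon p(V)$.

Call a component of $G_1-(S\cup H)$ *bad* if it has at least three neighbours in $H$. Each component, together with the chosen points on its rectangles, is connected in $\Pi$, and these sets are disjoint. Contracting them gives a simple planar bipartite graph between the $c$ bad components and $H$. Euler's formula yields $3c\le2(c+|H|)$. The bad components therefore have total profit at most $2|H|\,p(V)/q\le2\varepsilon p(V)$.

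Let $D$ be the union of $D_1$, $S\setminus H$ and the bad components. Suppose that $z\notin H$ lies on crossings of both types in $G-D$. The nearest vertices of $H$ before and after $z$ on these crossings satisfy $u\prec_xz\prec_xv$ and $u'\prec_yz\prec_yv'$. They are distinct, since no pair is comparable in both orders. All four are neighbours of the component of $z$. This component is then bad, a contradiction. ∎

From now on we work in $G'=G-D$, leaving $D$ empty. For each vertex outside $H$, shrink its list to one member: one of least width if the vertex is on an $x$-crossing of $G'$, and one of least height otherwise. Let $\alpha^*$ assign these members outside $H$ and the original items in $H$. By (ii), no crossing is longer than in the optimal packing. So $\alpha^*$ is feasible, and its profit is at least $(1-4\varepsilon)p(V)$.

**A shallow decomposition:** Trying all items for $H$ would still give an exponent exponential in $1/\varepsilon$. We instead split the graph recursively, in a standard way, to depth $O(\log K)$.

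By (i), for every vertex set $W$ there is a partition $(A_1,S,A_2)$ of the vertices of $G'$ with $|S|\le k$, no arc between $A_1$ and $A_2$, and $|A_i\cap W|\le\frac23|W|$ [7, Chap. 7]. For a vertex set $R$, let $\partial R$ be its set of neighbours outside $R$, and put $\bar R=R\cup\partial R$.

The *part* of depth 0 is $V\setminus D$. A part $R$ has children $R_i=R\cap A_i$ for $i=1,2$, where we use $W=R\cap H$ at even depths and $W=\partial R$ at odd depths. Since $\partial R_i\subseteq(\partial R\cap A_i)\cup S$, induction gives $|\partial R|\le5k$ at even depths and $|\partial R|\le6k$ at odd depths. We stop at depth
$$L=2\lfloor\log_{3/2}K\rfloor+2=O(\varepsilon^{-1}\log(1/\varepsilon)),$$
where no part meets $H$. Distinct parts $R,R'$ of equal depth satisfy $R\cap\bar R'=\emptyset$.

**Description of the algorithm:** Put $b=6k$ and $T=\lceil2L\log_2b/\varepsilon\rceil$. Let $Q\le2^n$ be a common denominator of the item sides. Let $\Omega$ consist of 1, the item sides, and the numbers $2^e/Q\le2$ for integers $e\ge0$. Then $|\Omega|=O(n)$.

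Call a matrix indexed by $\partial R\times\partial R$ *short* if there is one list of at most $b(2T+1)$ members of $\Omega$ such that every entry is either $-\infty$ or an integer combination of the list with coefficients of absolute value at most $4bT$. The short matrices can be listed in time $f(\varepsilon)n^{O(kT)}$.

For an assignment on $\bar R$ and $u,v\in\partial R$, let $d^x(u,v)$ be the greatest length of a present directed $x$-path from $u$ to $v$ whose inner vertices form a nonempty subset of $R$. If there is no such path, put $d^x(u,v)=-\infty$. Define $d^y$ similarly. We compute a table of assignments on $\bar R$ for each part, from the bottom up.

1. At depth $L$, store all assignments on $\bar R$. The lists in $R$ have one member, so there are at most $2^N(2n+1)^b$.
2. At any other part, form all assignments on $\bar R$ whose restrictions to $\bar R_1$ and $\bar R_2$ are in the children's tables. In each of them, empty every possible subset of $R$. The results are the *candidates*.
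3. For every assignment on $\partial R$ and every pair $(z^x,z^y)$ of short matrices, consider the candidates that extend this assignment and satisfy $d^x\le z^x$ and $d^y\le z^y$ entrywise. If there are any, store one with the largest profit in $R$.

Each table has size at most $f(\varepsilon,\lambda)n^{O(kT)}$. In step 2, at most $7k$ vertices of $\bar R$ lie outside $R_1\cup R_2$. So the total time has the same form, and $kT=O(\varepsilon^{-3}\log^2(1/\varepsilon))$.

The algorithm does not know the optimal packing. By colour-coding [2], it can deterministically list $f(N)n^{O(1)}$ colourings with $N$ colours, one of which is injective on $V$. For each colouring it tries all $f(\varepsilon,\lambda)$ possibilities for:

- the graph $G'$, acyclic in each arc type, the set $H$, and a decomposition with the properties above;
- the distinct colours, the profits and the rounded sides of the vertices;
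- the choice between least width and least height at each vertex outside $H$.

For every assignment in a root table, it tests whether the at most $N$ assigned items fit. This is done by trying the four relative positions of each pair and solving the resulting difference constraints. The best packing found is returned.

**Proof of approximation guarantee:** Consider the correct guess. We claim that for $j=L,\dots,0$ there is a feasible assignment $\alpha$, of profit at least
$$\Big(1-4\varepsilon-\frac{(L-j)\varepsilon}{L}\Big)p(V),$$
whose restriction to $\bar R$ is in the table of $R$ for every part $R$ of depth $j$. For $j=L$, take $\alpha^*$.

To pass from $j+1$ to $j$, we treat the parts $R$ of depth $j$ one at a time. We change $\alpha$ only inside $R$, so its restriction to $\bar R'$ is unaffected for the other parts $R'$ of this depth.

Take coordinates $x',y'$ for the current $\alpha$ from Lemma 4 and round them down to multiples of $1/Q$. The walls do not move, and all arcs remain satisfied because their lengths are multiples of $1/Q$. All slacks are at most 2. Apply Lemma 1, in units of $1/Q$, to the $x$-arcs among the nonempty vertices of $\bar R$, with the nonempty vertices of $\partial R$ as terminals. Do the same for the $y$-arcs.

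Empty the two resulting subsets of $R$. This loses at most a fraction $2\log_2b/T\le\varepsilon/L$ of the profit in $R$, and the resulting assignment on $\bar R$ is a candidate. Put $-\infty$ in the entries that Lemma 1 leaves undefined. We obtain short matrices $z^x,z^y$ such that this candidate has $d^x\le z^x$ and $d^y\le z^y$, and
$$z^x(u,v)\le x'_v-x'_u,\qquad z^y(u,v)\le y'_v-y'_u\tag{1}$$
for all nonempty $u,v\in\partial R$. By step 3, the table contains an assignment that agrees with $\alpha$ on $\partial R$, obeys the same matrix bounds, and has at least the profit of the candidate. Substitute it into $\alpha$.

The new assignment is feasible. Indeed, a present $x$-crossing splits into arcs with both ends outside $R$ and subpaths through $R$ between vertices of $\partial R$. Each such piece, from $u$ to $v$ say, has length at most $x'_v-x'_u$. For the arcs this is unchanged, and for the subpaths it follows from (1). These bounds telescope to 2. The same holds for $y$-crossings.

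The parts of depth $j$ are disjoint, so together they lose at most $(\varepsilon/L)p(V)$. This proves the claim. For $j=0$, the root table contains a feasible assignment of profit at least $(1-5\varepsilon)p(V)\ge(1-6\varepsilon)\mathrm{opt}(I)$. Its items fit by Lemma 4. ∎

## 5 Proof of the Trimming Lemma

We combine three standard devices: Kruskal's algorithm, cutting along a breadth-first layer, and charging to the smaller side of a merge.

**Merging the terminals:** For $\sigma\in[0,\infty]$, let $\mathrm{dist}_\sigma$ be the distance, in number of arcs and ignoring directions, using only arcs of slack less than $\sigma$. For distinct terminals $u,v$, let $\beta(u,v)$ be the minimum, over undirected $u$–$v$ paths with at most $2T$ arcs, of the largest slack on the path. Put $\beta(u,v)=\infty$ if there is no such path. Then $\beta(u,v)<\sigma$ if and only if $\mathrm{dist}_\sigma(u,v)\le2T$.

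Start with every terminal in its own cluster. In step $i=1,\dots,|B|-1$, choose terminals $u_i,v_i$ in different clusters that minimize $\sigma_i:=\beta(u_i,v_i)$, and merge their clusters. Let $X_i$ be the smaller of the two, breaking ties arbitrarily. We have $\sigma_1\le\sigma_2\le\cdots$, and by minimality:

$(*)$ Terminals $u,v$ with $\mathrm{dist}_{\sigma_i}(u,v)\le2T$ are in the same cluster just before step $i$.

If $\sigma_i<\infty$, fix a path $P_i$ that attains $\beta(u_i,v_i)$. If also $\sigma_i>0$, let $q_i$ be the power of two in $(\sigma_i/2,\sigma_i]$. The list consists of the arc lengths on all paths $P_i$, with repetitions, and the numbers $q_i$. It has at most $b(2T+1)$ entries.

**Choosing the deleted set:** For $1\le t\le T$, let
$$Y_{i,t}=\{v\in U:\mathrm{dist}_{\sigma_i}(X_i,v)=t\}.$$
By $(*)$, these layers contain no terminals.

Suppose that a vertex lies in layers of two steps $i<j$. Since $\sigma_i\le\sigma_j$, we get $\mathrm{dist}_{\sigma_j}(X_i,X_j)\le2T$. By $(*)$, the cluster $X_j$ contains a terminal of $X_i$. It therefore contains the whole cluster formed in step $i$, and $|X_j|\ge2|X_i|$. All these sizes lie between 1 and $b/2$, so each vertex lies in layers of at most $\log_2b$ steps. Averaging over $t$, some set $D=\bigcup_iY_{i,t}$ satisfies
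$$p(D)\le\frac{\log_2b}{T}\,p(U\setminus B).$$

**Bounding the path lengths:** Let $u\ne v$ be terminals, and let $i$ be the step that first puts them in one cluster. One of them is in $X_i$. By $(*)$, the other has $\mathrm{dist}_{\sigma_i}$ greater than $2T$ from $X_i$. A path between them that uses only arcs of slack below $\sigma_i$ must therefore meet $Y_{i,t}\subseteq D$.

So every directed $u$–$v$ path $P$ in $\Gamma-D$ has an arc of slack at least $\sigma_i$. If such a path exists, then $\sigma_i<\infty$. Summing the nonnegative slacks along it gives
$$\ell(P)\le x_v-x_u-\sigma_i.\tag{2}$$

The pairs $\{u_j,v_j\}$ with $j\le i$ form a forest that connects $u$ and $v$. Concatenating the paths $P_j$ along the forest path gives an undirected $u$–$v$ walk in $\Gamma$, which may pass through $D$. It has at most $2bT$ arcs, each of slack at most $\sigma_i$. Summing coordinate differences along this walk, we obtain
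$$x_v-x_u=A+E,\qquad|E|\le2bT\sigma_i,$$
where $A$ is a combination of list entries with coefficients in $\{0,\pm1\}$.

If $\sigma_i=0$, put $z(u,v)=A$. Otherwise put $z(u,v)=A+q_i\lfloor E/q_i\rfloor$, noting that $|\lfloor E/q_i\rfloor|\le4bT$. In both cases
$$x_v-x_u-\sigma_i\le z(u,v)\le x_v-x_u.$$
Together with (2), this proves Lemma 1. ∎

## References

1. Adamaszek, A., Wiese, A.: A quasi-PTAS for the two-dimensional geometric knapsack problem. In: SODA 2015
2. Alon, N., Yuster, R., Zwick, U.: Color-coding. Journal of the ACM 42, 844–856 (1995)
3. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41, 153–180 (1994)
4. Bansal, N., Caprara, A., Jansen, K., Prädel, L., Sviridenko, M.: A structural lemma in 2-dimensional packing, and its implications on approximability. In: ISAAC 2009
5. Bodlaender, H.L.: A partial k-arboretum of graphs with bounded treewidth. Theoretical Computer Science 209, 1–45 (1998)
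6. Coffman Jr., E.G., Garey, M.R., Johnson, D.S., Tarjan, R.E.: Performance bounds for level-oriented two-dimensional packing algorithms. SIAM Journal on Computing 9, 808–826 (1980)
7. Cygan, M., et al.: Parameterized Algorithms. Springer (2015)
8. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within 1+ε in linear time. Combinatorica 1, 349–355 (1981)
9. Gálvez, W., Grandoni, F., Heydrich, S., Ingala, S., Khan, A., Wiese, A.: Approximating geometric knapsack via L-packings. In: FOCS 2017. arXiv:1711.07710
10. Grandoni, F., Kratsch, S., Wiese, A.: Parameterized approximation schemes for independent set of rectangles and geometric knapsack. In: ESA 2019. arXiv:1906.10982
11. Heydrich, S., Wiese, A.: Faster approximation schemes for the two-dimensional knapsack problem. In: SODA 2017
12. Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. Journal of the ACM 22, 463–468 (1975). (Origin of the idea of thinning knapsack tables, used in Sect. 4.)
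13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530 (2001)
14. Kar, D., Khan, A., Wiese, A.: Approximation schemes and structural barriers for the two-dimensional knapsack problem with rotations. In: STOC 2026. arXiv:2603.23970
15. Mari, M., Picavet, T., Pilipczuk, M.: A parameterized approximation scheme for the 2D-Knapsack problem with wide items. arXiv:2307.10672 (2023)
16. Murata, H., Fujiyoshi, K., Nakatake, S., Kajitani, Y.: VLSI module placement based on rectangle-packing by the sequence-pair. IEEE Transactions on Computer-Aided Design 15, 1518–1524 (1996)
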